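\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\LL}{\mathbb L}
\newcommand{\cF}{\mathcal F}
\newcommand{\sU}{\mathscr U}
\newcommand{\sX}{\mathscr X}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\newcommand{\f}{\varphi}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\bf A Characterization of Dynamic Utilities\\ Satisfying the Comparison Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

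\begin{document}
\maketitle

\begin{abstract}
Karnam, Ma and Zhang proposed to restore time consistency in the maximization of $\f(Y^u_0)$, where $Y^u$ solves a controlled multidimensional backward SDE, by extending $\f$ to a random dynamic utility that satisfies a comparison principle. They constructed such a utility in a linear case and left the nonlinear case open. We settle this question for uniformly Lipschitz generators in a Brownian filtration and continuous nonconstant $\f$. Such a utility exists if and only if $\f$ is a monotone function of one linear form and the Hamiltonian reduces to a scalar generator along the solution of an explicit SDE on the unit sphere. The value is then given by a scalar backward SDE, and among utilities continuous in the state the utility is unique up to strictly increasing transformations. In dimension at least two we also find all generators for which every linear $\f$ has such an extension. Up to convexification in the control, they are the linear generators enlarged by a controlled discount rate and a controlled drift, both common to all components. We assume no smoothness, no convexity and no existence of optimal controls.
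\end{abstract}

\noindent{\it 2020 Mathematics Subject Classification:} 49L20, 60H10, 93E20, 91B16.

\section{Introduction}

In this paper we determine when a time inconsistent control problem for a Lipschitz backward SDE (BSDE) can be made time consistent by a utility that evolves forward in time and satisfies a comparison principle. The question comes from Karnam, Ma \& Zhang \cite{KMZ}.

\medskip
\noindent{\bf I. Dynamic utilities.} Consider the problem
\begin{equation}\label{problem}
V_0(\xi):=\sup_{u\in\sU}\f(Y^u_0),\qquad
Y^u_t=\xi+\int_t^Tf(r,Y^u_r,Z^u_r,u_r)\,dr-\int_t^TZ^u_r\,dB_r,
\end{equation}
where $Y^u$ takes values in $\R^n$. If the same $\f$ is used at later times, the problem is usually time inconsistent. The central idea of \cite{KMZ} is to use instead a random field $\Phi(t,y)$ with $\Phi(0,\cdot)=\f$. It is required to satisfy a {\it comparison principle}: whenever $\Phi(t,\cdot)$ ranks two terminal values almost surely, the optimal utilities at earlier times are ranked in the same way. For bounded and uniformly continuous data, and $\Phi$ continuous in $y$, this yields dynamic programming \cite[Theorem 5.3]{KMZ}. The existence theorem \cite[Theorem 5.4]{KMZ} provides such a $\Phi$ when $\f$ is linear and
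\begin{equation}\label{linear}
f(t,y,z,u)=\alpha_ty+\sum_{j=1}^d\beta^j_tz_j+c(t,u).
\end{equation}
Here $z_j$ is the $j$th column of $z$, and the matrices $\alpha,\beta^j$ do not depend on the control. The nonlinear case is left open there.

Later work has mostly concerned a weaker object, the moving scalarization, which keeps a given optimal control optimal. See Feinstein \& Rudloff \cite{FR} for multivariate risk measures and Kov\'a\v{c}ov\'a \& Rudloff \cite{KR} for the mean-risk problem. For Markovian controlled BSDEs, \.I\c{s}eri \& Zhang \cite{IZ} construct one from a classical solution of a set-valued HJB equation. Such a scalarization is tied to one terminal condition, whereas the comparison principle concerns all terminal conditions at once.

For BSDEs without control, exact conditions for comparison are known when the order is {\it prescribed}. Hu \& Peng \cite{HP} treat the componentwise order, and Wu \& Chen \cite{WC} the total order defined by a fixed vector. Both rely on the viability theory of \cite{BQR}. In our problem the order is the unknown. It may be nonlinear, random and irregular in time, and only optimized values have to respect it.

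\medskip
\noindent{\bf II. The main observation.} In a Brownian filtration one can toss a coin just before the terminal time, and a Lipschitz BSDE responds only to the average outcome. A ranking of two points by $\Phi(t,\cdot)$ therefore spreads to all their translates, and the comparison principle singles out one random half-space at each time. Short time estimates then force the normal of this half-space to be an It\^o process, with coefficients that can be read off from $f$. So there is only one candidate order, and it remains to test it.

\medskip
\noindent{\bf III. The results.} We work under the standing assumptions of \cite{KMZ}, recalled in Assumption \ref{ass}. Let $h(t,p,y,z):=\sup_up\cdot f(t,y,z,u)$. From $h$ we build an explicit SDE on the unit sphere with Lipschitz coefficients,
\[
dA_t=\hat b(t,A_t)\,dt+\hat\sigma(t,A_t)\,dB_t .
\]
Theorem \ref{main} says that a nonconstant continuous $\f$ extends to a dynamic utility with the comparison principle if and only if two conditions hold. First, $\f(y)=g(a\cdot y)$ with $|a|=1$ and $g$ nondecreasing. Second, along the solution with $A_0=a$,
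\[
h(t,A_t,y,z)-\hat b\cdot y-\hat\sigma:z\quad\mbox{depends on $(y,z)$ only through}\quad
(A_t\cdot y,\ z^\top A_t+\hat\sigma^\top y)
\]
almost everywhere. In that case the utilities with this property that are continuous in $y$ are, for $t>0$, exactly the continuous strictly increasing functions of $A_t\cdot y$.

Theorem \ref{class} identifies, for $n\ge2$, the largest class of generators for which the conclusion of \cite[Theorem 5.4]{KMZ} holds for all linear $\f$. The model case is
\begin{equation}\label{model}
f(t,y,z,u)=\alpha_ty+\sum_{j=1}^d\beta^j_tz_j+c(t,u)+r(t,u)\,y+\sum_{j=1}^d\theta_j(t,u)\,(z_j+\beta^j_ty),
\end{equation}
with scalar $r$ and $\theta_j$. Up to taking the closed convex hull over $u$, there are no others.

Thus the existence theorem of \cite{KMZ} extends to the nonlinear problems described above and is false for all others. Our nonexistence statements concern the comparison principle. They do not exclude a moving scalarization designed for a single $\xi$.

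In \S\ref{s2} we introduce the SDE and give examples. In \S\ref{s3} we state the main theorem and prove sufficiency. Necessity is proved in \S\ref{s4}, and the classification in \S\ref{s5}.

\section{Preliminaries and Examples}\label{s2}

Let $B$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented natural filtration $(\cF_t)$. We write $\E_t:=\E[\,\cdot\,|\cF_t]$ and $\LL^2_t:=L^2(\cF_t;\R^n)$, with norm $\|\cdot\|_2$. For matrices, $z:w:={\rm tr}(z^\top w)$ and $|z|^2:=z:z$. Let $U$ be a Polish space and $\sU$ the set of progressive $U$-valued processes. The following is in force throughout.

\begin{assum}\label{ass}
(i) The map $f:[0,T]\times\Omega\times\R^n\times\R^{n\times d}\times U\to\R^n$ is progressively measurable in all variables. For some constant $L$,
\[
|f(t,y,z,u)-f(t,y',z',u)|\le L(|y-y'|+|z-z'|),
\]
and $\bar f_t:=\sup_u|f(t,0,0,u)|$ satisfies $\E[(\int_0^T\bar f_t\,dt)^2]<\infty$.

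(ii) The function $\f:\R^n\to\R$ is continuous.
\end{assum}

For $\eta\in\LL^2_t$, let $(Y^u(t,\eta),Z^u(t,\eta))$ solve the BSDE in \eqref{problem} on $[0,t]$ with terminal value $\eta$. By uniqueness, $Y^u_0(t,\eta)=Y^u_0(s,Y^u_s(t,\eta))$. Also, pasting controls and terminal values along an event of $\cF_s$ pastes the solutions on $[s,t]$.

\begin{defn}\label{defCP}
A dynamic utility is a family of $\cF_t\otimes\mathcal B(\R^n)$-measurable real functions $\Phi(t,\cdot)$, $0\le t\le T$, with $\Phi(0,\cdot)=\f$. It satisfies the comparison principle if, for all $0\le s<t\le T$ and $\eta,\tilde\eta\in\LL^2_t$,
\begin{equation}\label{CP}
\Phi(t,\eta)\le\Phi(t,\tilde\eta)\ \mbox{a.s.}\ \Longrightarrow\
\esssup_{u\in\sU}\Phi(s,Y^u_s(t,\eta))\le\esssup_{u\in\sU}\Phi(s,Y^u_s(t,\tilde\eta))\ \mbox{a.s.}
\end{equation}
\end{defn}

Condition \eqref{CP} is \cite[Definition 5.2]{KMZ}. We require no regularity of $\Phi$ in $t$.

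\subsection{Some estimates}

We use standard facts about Lipschitz BSDEs: wellposedness, the a priori estimate, and linearization and comparison in dimension one. See \cite{EPQ} and \cite[Chapter 4]{Zhang}.

Let $s<t$ and $\delta:=t-s$. Let $(Y,Z)$ solve a BSDE on $[s,t]$ with terminal value $\chi$ and $L$-Lipschitz generator $F$. The a priori estimate reads
\begin{equation}\label{apriori}
\E_s\Big[\sup_{[s,t]}|Y|^2+\int_s^t|Z_r|^2dr\Big]\le CI^2,\qquad
I^2:=\E_s\Big[|\chi|^2+\Big(\int_s^t|F(r,0,0)|\,dr\Big)^2\Big],
\end{equation}
where $C$ depends only on $L$, $T$ and the dimensions. By the Cauchy--Schwarz inequality,
\begin{equation}\label{short}
\E_s\int_s^t(|Y_r|+|Z_r|)\,dr\le C\sqrt\delta\,I,\qquad
\Big|Y_s-\E_s\Big[\chi+\int_s^tF(r,0,0)\,dr\Big]\Big|\le C\sqrt\delta\,I.
\end{equation}
For $\eta,v\in\LL^2_t$, apply this to $Y^u(t,\eta+v)-Y^u(t,\eta)-\E_sv$. Its terminal value is $v-\E_sv$, and $|F(r,0,0)|\le L|\E_sv|$. Hence
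\begin{equation}\label{stab}
|Y^u_s(t,\eta+v)-Y^u_s(t,\eta)-\E_sv|\le C_1\Big(\delta|\E_sv|+\sqrt\delta\,\big(\E_s|v-\E_sv|^2\big)^{1/2}\Big),
\end{equation}
with $C_1$ independent of $u,\eta,v,s,t$.

Finally, let $k\ge0$ satisfy $\E[(\int_0^Tk_r\,dr)^2]<\infty$, and let $(I_i)$ be a partition of a subinterval of $[0,T]$. By dominated convergence, as the mesh tends to zero,
\begin{equation}\label{partition}
\sum_i|I_i|^{1/2}\Big\|\int_{I_i}k_r\,dr\Big\|_2\le\Big(T\,\E\sum_i\Big(\int_{I_i}k_r\,dr\Big)^2\Big)^{1/2}\longrightarrow0.
\end{equation}

\subsection{Reducible directions}

Define the Hamiltonian
\[
h(t,p,y,z):=\sup_{u\in U}p\cdot f(t,y,z,u).
\]
By measurable projection and selection \cite[Chapter III]{CV}, suprema over $u$ of progressive functions are progressive up to $dt\otimes d\PP$-null sets. When finite, they have progressive $\e$-maximizers, again up to null sets. After setting $f=0$ on a progressive null set, we may thus assume that $\bar f<\infty$ everywhere and that $h$ is progressive. It is sublinear in $p$ and $L|p|$-Lipschitz in $(y,z)$.

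\begin{defn}
A unit vector $p$ is reducible at $(t,\omega)$ if there are $b\in\R^n$ and $\sigma\in\R^{n\times d}$ such that, for all $(y,z)$,
\begin{equation}\label{red}
\begin{gathered}
h(t,p,y+v,z+w)=h(t,p,y,z)+b\cdot v+\sigma:w\\
\mbox{whenever}\quad p\cdot v=0\quad\mbox{and}\quad w^\top p+\sigma^\top v=0.
\end{gathered}
\end{equation}
\end{defn}

Equivalently, $h(t,p,y,z)-b\cdot y-\sigma:z$ is a function of $(p\cdot y,\,z^\top p+\sigma^\top y)$. Condition \eqref{red} is unchanged by the substitution
\begin{equation}\label{gauge}
(b,\sigma)\mapsto(b+\sigma\theta+rp,\ \sigma+p\theta^\top),\qquad r\in\R,\ \theta\in\R^d.
\end{equation}
So we may always normalize the pair by
\begin{equation}\label{norm}
\sigma^\top p=0,\qquad 2b\cdot p+|\sigma|^2=0.
\end{equation}

The normalized pair is given by a formula that makes sense for every $p$. Put
\[
h^\infty(t,p,y,z):=\limsup_{k\to\infty}k^{-1}h(t,p,ky,kz).
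\]
Let $(e_i)$ and $(e'_j)$ be the standard bases of $\R^n$ and $\R^d$. For $|p|=1$, let $\Pi_p:=I-pp^\top$ and
\begin{equation}\label{coeff}
\begin{split}
\hat\sigma(t,p)&:=\sum_{i,j}h^\infty\big(t,p,0,\Pi_pe_i(e'_j)^\top\big)\,\Pi_pe_i(e'_j)^\top,\\
\hat b(t,p)&:=\sum_ih^\infty\big(t,p,\Pi_pe_i,-pe_i^\top\hat\sigma(t,p)\big)\,\Pi_pe_i-\tfrac12|\hat\sigma(t,p)|^2p.
\end{split}
\end{equation}
We extend both functions to $p\in\R^n$ by positive homogeneity of degree one.

\begin{lem}\label{lemSDE}
(i) For each unit vector $a$, the SDE
\begin{equation}\label{SDE}
A_t=a+\int_0^t\hat b(r,A_r)\,dr+\int_0^t\hat\sigma(r,A_r)\,dB_r
\end{equation}
has uniformly Lipschitz coefficients. Its unique solution $A=A^a$ satisfies $|A_t|=1$.

(ii) If $|p|=1$ and \eqref{red}, \eqref{norm} hold, then $(b,\sigma)=(\hat b,\hat\sigma)(t,p)$.

(iii) The set of $(t,\omega,p)$ such that $p$ is reducible at $(t,\omega)$ is measurable, and its sections in $p$ are closed.
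\end{lem}

\begin{proof}
(i) The function $h^\infty$ is $L|p|$-Lipschitz in $(y,z)$ and vanishes at $(y,z)=0$. Moreover,
\[
|h(t,p,ky,kz)-h(t,p',ky,kz)|\le|p-p'|\big(\bar f_t+kL(|y|+|z|)\big),
\]
so $h^\infty$ is $L(|y|+|z|)$-Lipschitz in $p$. Thus $\hat b,\hat\sigma$ are bounded and Lipschitz on the sphere, uniformly in $(t,\omega)$, and their extensions are Lipschitz. They satisfy \eqref{norm}, so $d|A_t|^2=0$.

(ii) For $(v,w)$ as in \eqref{red} we have $h^\infty(t,p,v,w)=b\cdot v+\sigma:w$. Taking $(v,w)=(0,\Pi_pe_i(e'_j)^\top)$ gives $\hat\sigma=\sigma$. Taking $(v,w)=(\Pi_pe_i,-pe_i^\top\sigma)$ gives $\Pi_p\hat b=\Pi_pb$. The components along $p$ agree by \eqref{norm}.

(iii) When $|p|=1$ and $\sigma^\top p=0$, the linear map
\begin{equation}\label{proj}
P_{p,\sigma}(v,w):=\big(\Pi_pv,\ w-p(w^\top p+\sigma^\top v)^\top-(p\cdot v)\sigma\big)
\end{equation}
is a projection onto the space of increments allowed in \eqref{red}. By (ii), $p$ is reducible if and only if the identity in \eqref{red} holds with $(\hat b,\hat\sigma)(t,p)$ and the increments $P_{p,\hat\sigma(t,p)}(v,w)$, for all rational $y,z,v,w$. These countably many identities are measurable in $(t,\omega)$ and continuous in $p$.
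\end{proof}

\subsection{Three examples}

Theorem \ref{main} will show that $\f(y)=a\cdot y$ has a dynamic utility with the comparison principle exactly when $A^a$ is almost everywhere reducible. Here are three cases where this can be checked directly.

\begin{eg}\label{eg1}
Let $f$ be given by \eqref{model}, with $\alpha,\beta^j,r,\theta_j$ bounded. Every $p$ is reducible: take $b=\alpha^\top p$ and let $\sigma$ have columns $(\beta^j)^\top p$. The case $r=0$, $\theta=0$ is \eqref{linear}. \qed
\end{eg}

\begin{eg}
Let $n=2$, $d=1$, and let $O$ be the rotation by $\pi/2$. Put $R_t:=(\cos B_t,\sin B_t)^\top$ and
\[
f(t,y,z,u):=-\tfrac12y-Oz+\psi_1\big(R_t\cdot y,\,R_t\cdot(z-Oy),\,u\big)R_t+\psi_2(y,z,u)\,OR_t,
\]
where $\psi_1,\psi_2$ are any bounded measurable functions, uniformly Lipschitz in the variables other than $u$. Then $R_t$ is reducible, with normalized pair $(-\frac12R_t,OR_t)$. Since $dR=-\frac12R\,dt+OR\,dB$, Lemma \ref{lemSDE} gives $A^{e_1}=R$. So the criterion holds for $a=e_1$, although $f$ is coupled and in general nonlinear and nonconvex. \qed
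\end{eg}

\begin{eg}
Let $n=2$, $U=[-1,1]$ and $f=(uy_1,0)^\top$, so that $h=|p_1y_1|$. For any $\sigma$, the increments $v=\lambda(p_2,-p_1)^\top$, $w=-pv^\top\sigma$ are allowed in \eqref{red}, and $h(p,v,w)=|\lambda p_1p_2|$. Hence $p$ is not reducible if $p_1p_2\ne0$. Since $A^a$ is continuous, the criterion fails whenever $a_1a_2\neq0$. Here each of the BSDEs is linear and decoupled. \qed
\end{eg}

\section{Characterization of the Comparison Principle}\label{s3}

Given $A=A^a$, define a scalar Lipschitz generator by
\begin{equation}\label{fhat}
\hat f(t,x,\zeta):=h(t,A_t,xA_t,A_t\zeta^\top)+\tfrac12|\hat\sigma(t,A_t)|^2x,\qquad (x,\zeta)\in\R\times\R^d.
\end{equation}
Note that $|\hat f(t,0,0)|\le\bar f_t$. Let $\hat Y(t,\chi)$ solve the BSDE on $[0,t]$ with generator $\hat f$ and terminal value $\chi\in L^2(\cF_t;\R)$.

\begin{thm}\label{main}
Let Assumption \ref{ass} hold and let $\f$ be nonconstant. The following are equivalent.

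(i) Some dynamic utility satisfies the comparison principle.

(ii) Some dynamic utility satisfies \eqref{CP} for $s=0$ and all $t\in(0,T]$.

(iii) We have $\f(y)=g(a\cdot y)$ for a unit vector $a$ and a nondecreasing function $g$, and $A_t=A^a_t$ is reducible at $dt\otimes d\PP$-a.e.\ $(t,\omega)$.

\noindent When these conditions hold,
\begin{equation}\label{value}
\esssup_{u\in\sU}A_s\cdot Y^u_s(t,\eta)=\hat Y_s(t,A_t\cdot\eta),\qquad 0\le s\le t\le T,\ \eta\in\LL^2_t.
\end{equation}
Moreover, a dynamic utility $\Phi$ that is continuous in $y$ then satisfies the comparison principle if and only if, for each $t\in(0,T]$, almost surely,
\begin{equation}\label{form}
\Phi(t,\omega,y)=g_t(\omega,A_t(\omega)\cdot y)\ \mbox{ for all }y,\qquad\mbox{with $g_t(\omega,\cdot)$ strictly increasing.}
\end{equation}
\end{thm}

One choice, continuous in $(t,y)$, is $\Phi(t,y)=g(A_t\cdot y)+tA_t\cdot y$. If $g$ is strictly increasing, the last term may be dropped.

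\begin{cor}\label{corTC}
Suppose that $\f$ is nonconstant, (iii) holds, and $\Phi$ is a dynamic utility of the form \eqref{form}, continuous in $y$. For $\xi\in\LL^2_T$, put $\hat Y:=\hat Y(T,A_T\cdot\xi)$ and $\bar Y_t:=\hat Y_tA_t+\Pi_{A_t}\E_t\xi$. Then $V_0(\xi)=g(\hat Y_0)$, $\bar Y_T=\xi$, and
\[
\Phi(s,\bar Y_s)=\esssup_{u\in\sU}\Phi\big(s,Y^u_s(t,\bar Y_t)\big),\qquad0\le s<t\le T.
\]
\end{cor}

This is the dynamic programming principle of \cite[Definition 3.5]{KMZ}. It holds here without the boundedness and uniform continuity assumptions of \cite[Theorem 5.3]{KMZ}.

We first prove sufficiency. The passage to the scalar process $A\cdot Y^u$ is taken from the proof of \cite[Theorem 5.4]{KMZ}. In the nonlinear case there is a further difficulty. A maximizer of the Hamiltonian depends on all of $(Y^u,Z^u)$, possibly discontinuously, so the BSDE with this feedback need not be solvable. We avoid this by building the control backward along a partition.

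\begin{prop}\label{suff}
If $A$ is reducible a.e.\ on $[0,t_0]\times\Omega$, then \eqref{value} holds for $0\le s\le t\le t_0$.
\end{prop}

\begin{proof}
{\it Step 1.} Write $(b_r,\sigma_r):=(\hat b,\hat\sigma)(r,A_r)$. Given $(y,z)$, put $x:=A_r\cdot y$ and $\zeta:=z^\top A_r+\sigma_r^\top y$. The increment $(y-xA_r,\,z-A_r\zeta^\top)$ is allowed in \eqref{red}. By Lemma \ref{lemSDE}(ii) and \eqref{norm},
\[
h(r,A_r,y,z)=\hat f(r,x,\zeta)+b_r\cdot y+\sigma_r:z.
\]
Fix $u$, write $(Y,Z):=(Y^u,Z^u)(t,\eta)$, and let
\[
\kappa^u_r:=h(r,A_r,Y_r,Z_r)-A_r\cdot f(r,Y_r,Z_r,u_r)\ge0.
\]
With $\zeta_r:=Z_r^\top A_r+\sigma_r^\top Y_r$, It\^o's formula gives
\[
d(A_r\cdot Y_r)=-\big[\hat f(r,A_r\cdot Y_r,\zeta_r)-\kappa^u_r\big]dr+\zeta_r\cdot dB_r.
\]
By linearization,
\begin{equation}\label{gap}
\hat Y_s(t,A_t\cdot\eta)-A_s\cdot Y_s=\E_s\int_s^t\mathcal E^u_r\kappa^u_r\,dr\ge0.
\end{equation}
Here $\mathcal E^u$ is a stochastic exponential with $\mathcal E^u_s=1$, whose coefficients are bounded uniformly in $u$.

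\smallskip
{\it Step 2.} Divide $[0,t]$ into intervals $I_i=[t_i,t_{i+1}]$ of equal length $\delta$. Suppose $u$ has been defined after $t_{i+1}$, so that $Y_{t_{i+1}}$ is determined. On $I_i$, let $y_r:=\E_rY_{t_{i+1}}$ and write $dy_r=z_r\,dB_r$. Choose $u$ progressive on $I_i$ such that, almost everywhere,
\[
A_r\cdot f(r,y_r,z_r,u_r)\ge h(r,A_r,y_r,z_r)-\delta.
\]
Backward induction defines a control $u=u^\delta\in\sU$, and on $I_i$
\[
\kappa^u_r\le\delta+2L(|Y_r-y_r|+|Z_r-z_r|).
\]
The pair $(Y-y,Z-z)$ solves a BSDE on $I_i$ with terminal value zero. Its generator is the process $f(r,Y_r,Z_r,u_r)$, which is bounded by $k_r:=\bar f_r+L(|Y_r|+|Z_r|)$. By \eqref{short} and the inequality in \eqref{partition},
\[
\E\int_0^t\kappa^u_r\,dr\le T\delta+C\Big(\E\sum_i\Big(\int_{I_i}\bar f_r\,dr\Big)^2+\delta\,\E\int_0^t(|Y_r|^2+|Z_r|^2)\,dr\Big)^{1/2}.
\]
The last expectation is bounded uniformly in $u$, so the right side tends to zero with $\delta$.

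Since $\kappa^u\le2k$, the variables $\int_0^t\kappa^{u^\delta}_rdr$ are also bounded in $L^2$. Hence they tend to zero in $L^{3/2}$. As $\sup_r\mathcal E^u_r$ is bounded in $L^3$, the difference in \eqref{gap} tends to zero in $L^1$ along $u^\delta$. This proves \eqref{value}.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{main}, and of Corollary \ref{corTC}]
Assume (iii). Proposition \ref{suff} gives \eqref{value}. Let $\Phi$ be continuous in $y$ and satisfy \eqref{form}, and put $g_0:=g$. Each $g_s$ is continuous and nondecreasing, and an essential supremum is the supremum of a countable subfamily. Therefore
\begin{equation}\label{valuePhi}
\esssup_{u\in\sU}\Phi(s,Y^u_s(t,\eta))=g_s\big(\hat Y_s(t,A_t\cdot\eta)\big).
\end{equation}
If $t>0$ and $\Phi(t,\eta)\le\Phi(t,\tilde\eta)$, then $A_t\cdot\eta\le A_t\cdot\tilde\eta$. So \eqref{CP} follows from the scalar comparison theorem. In particular (i) holds, and (i) clearly implies (ii). The corollary follows from \eqref{valuePhi}, because $A_t\cdot\bar Y_t=\hat Y_t$ and $\hat Y_s(t,\hat Y_t)=\hat Y_s$.
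\end{proof}

\section{Necessity of the Criterion}\label{s4}

Put $J(t,\eta):=\sup_{u}\f(Y^u_0(t,\eta))$. Statement (ii) of Theorem \ref{main} provides a dynamic utility $\Phi$ such that, for $t\in(0,T]$,
\begin{equation}\label{CP0}
\Phi(t,\eta)\le\Phi(t,\tilde\eta)\ \mbox{a.s.}\quad\Longrightarrow\quad J(t,\eta)\le J(t,\tilde\eta).
\end{equation}
The maps $\eta\mapsto Y^u_0(t,\eta)$ are Lipschitz and locally bounded, uniformly in $u$. Since $\f$ is locally uniformly continuous, $J(t,\cdot)$ is continuous on $\LL^2_t$. We shall often use the fact that $\cF_t$ is atomless for $t>0$.

\subsection{The initial utility}

The restriction on $\f$ needs only a small part of \eqref{CP0}.

\begin{prop}\label{ridge}
Let $\sX$ be a nonempty family of processes such that $X_t\in\LL^2_t$ and $\|X_t-X_0\|_2\to0$ as $t\downarrow0$. Suppose that the closure $D$ of $\{X_0:X\in\sX\}$ is convex. Suppose also that \eqref{CP0} holds whenever $\eta$ and $\tilde\eta$ have the form $X'_t\one_G+X_t\one_{G^c}$, with $X,X'\in\sX$ and $G\in\cF_t$. Then there is $a\in\R^n$ such that
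\[
y,y'\in D,\quad a\cdot y\le a\cdot y'\quad\Longrightarrow\quad\f(y)\le\f(y').
\]
\end{prop}

\begin{proof}
Fix $X',X''\in\sX$. After interchanging them if necessary, there are $t_k\downarrow0$ such that $\{\Phi(t_k,X'_{t_k})\le\Phi(t_k,X''_{t_k})\}$ has probability at least $1/2$. For $\lambda\in[0,1/2]$, choose a subevent $G_k\in\cF_{t_k}$ of probability $\lambda$. By \eqref{apriori} and \eqref{stab}, for $X\in\sX$,
\begin{equation}\label{mix0}
Y^u_0\big(t_k,X'_{t_k}\one_{G_k}+X_{t_k}\one_{G_k^c}\big)\longrightarrow\lambda X'_0+(1-\lambda)X_0\quad\mbox{uniformly in }u.
\end{equation}
The same holds for $X''$. Hence \eqref{CP0} and the continuity of $\f$ give
\begin{equation}\label{mix1}
\f(\lambda X'_0+(1-\lambda)x)\le\f(\lambda X''_0+(1-\lambda)x),\qquad x\in D,\ \lambda\in[0,1/2].
\end{equation}

Let $D^\circ$ be the relative interior of $D$, and $H$ the span of $D-D$. Let $K$ be the set of $v\in H$ such that $\f(y)\le\f(y+\lambda v)$ whenever $\lambda\ge0$ and both points lie in $D^\circ$. By continuity, it is enough to check this at each $y\in D^\circ$ for small $\lambda$. Thus $K$ is a closed convex cone.

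For small $\lambda$, any given $y\in D^\circ$ equals $\lambda X'_0+(1-\lambda)x$ with $x\in D$. So \eqref{mix1} shows that $X''_0-X'_0\in K$. The multiples of such differences are dense in $H$, whence $K\cup(-K)=H$.

If $K=H$, take $a=0$. Otherwise $K\subset\{a\cdot v\ge0\}$ for some nonzero $a\in H$. If $v\in H$ and $a\cdot v>0$, then $-v\notin K$, so $v\in K$. In both cases $K=\{v\in H:a\cdot v\ge0\}$. This proves the claim on $D^\circ$. For $y,y'\in D$, apply it to $(1-\e)y+\e y_0$ and $(1-\e)y'+\e y_0$ with $y_0\in D^\circ$, and let $\e\downarrow0$.
\end{proof}

\begin{rem}
One might fix $\xi$ and require comparison only between attainable values $Y^u_t(T,\xi)$. The proposition still applies, with $\sX=\{Y^u(T,\xi):u\in\sU\}$. Indeed, attainable values are stable under pasting, and \eqref{mix0} shows that $D$ is convex; convexity of set values was already observed in \cite{IZ}. For example, the mean-variance function $\f(y)=y_1+(y_1^2-y_2)/(2c)$ on $\R^2$ is constant on no segment. So even this restricted comparison principle is impossible for it in the model \eqref{problem}, unless $D$ lies in a line. \qed
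\end{rem}

For the rest of this section we assume that $\f$ is nonconstant and that \eqref{CP0} holds in full. Taking for $\sX$ the constant processes, we obtain
\[
\f(y)=g(a\cdot y),\qquad |a|=1,\qquad g\mbox{ continuous, nondecreasing and nonconstant.}
\]

\subsection{The random half-space}

Fix $t>0$ and consider the cone
\[
C_t(\omega):=\big\{p\in\R^n:\ p\cdot(q'-q)\ge0\mbox{ for all }q,q'\in\Q^n\mbox{ with }\Phi(t,\omega,q)\le\Phi(t,\omega,q')\big\}.
\]
It contains at most one unit vector. Indeed, for distinct unit vectors $p,p'$ there is $q\in\Q^n$ with $p\cdot q>0>p'\cdot q$. Whichever way $\Phi$ ranks $0$ and $q$, one of $p,p'$ is excluded. Let $N_t(\omega)$ be the unit vector of $C_t(\omega)$ if there is one, and $0$ otherwise. By measurable projection, $N_t$ is $\cF_t$-measurable. Put $N_0:=a$.

\begin{lem}\label{half}
If $t>0$, $\eta,v\in\LL^2_t$ and $N_t\cdot v\ge0$ a.s., then $J(t,\eta)\le J(t,\eta+v)$.
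\end{lem}

\begin{proof}
{\it Step 1.} Fix $\lambda\in(0,1)$ and times $s_k<t$ increasing to $t$. Let $E_k$ be an event of probability $\lambda$ determined by $B_t-B_{s_k}$, and put $\e_k:=\one_{E_k}-\lambda$. For any $\eta,v\in\LL^2_t$ we have $\E_{s_k}[\e_kv]=\E_{s_k}[\e_k(v-\E_{s_k}v)]$. So \eqref{stab} gives
\[
\|Y^u_{s_k}(t,\eta+\e_kv)-Y^u_{s_k}(t,\eta)\|_2\le\|v-\E_{s_k}v\|_2+C\sqrt{t-s_k}\,\|v\|_2\longrightarrow0,
\]
uniformly in $u$. By stability on $[0,s_k]$, it follows that
\begin{equation}\label{coin}
J(t,\eta+\e_kv)\longrightarrow J(t,\eta).
\end{equation}

{\it Step 2.} Let $q,q'\in\Q^n$, and let $G\in\cF_t$ be contained in $\{\Phi(t,q)\le\Phi(t,q')\}$. Define
\[
\eta_k:=\eta+\e_k\one_G\frac{q-\eta}{1-\lambda},\qquad\eta'_k:=\eta_k+(\lambda+\e_k)\one_G(q'-q).
\]
On $G\cap E_k$ these equal $q$ and $q'$, and elsewhere they coincide. Thus $J(t,\eta_k)\le J(t,\eta'_k)$ by \eqref{CP0}, and \eqref{coin} yields
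\[
J(t,\eta)\le J\big(t,\eta+\lambda\one_G(q'-q)\big).
\]
Since $\eta$ is arbitrary, this inequality can be iterated. By continuity, $J(t,\eta)\le J(t,\eta+v)$ for all $v$ in the closed convex cone $\mathcal K\subset\LL^2_t$ generated by all such variables $\one_G(q'-q)$.

The dual cone of $\mathcal K$ consists of the square integrable selections of $C_t$, that is, of the square integrable variables $\rho N_t$ with $\rho\ge0$. By the bipolar theorem, $\mathcal K=\{v:N_t\cdot v\ge0\mbox{ a.s.}\}$.
\end{proof}

We need to show that $N_t\ne0$, and to transfer the monotonicity from time $0$ to later times. The next lemma serves both purposes. It says that the initial value can be moved in any direction by a bounded change of the terminal value on any given nonnull event.

\begin{lem}\label{steer}
Let $t>0$, $u\in\sU$, $\eta\in\LL^2_t$, $x\in\R^n$, and $G\in\cF_t$ with $\PP(G)>0$. There is $v\in\LL^2_t$ such that
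\[
Y^u_0(t,\eta+v)=Y^u_0(t,\eta)+x,\qquad|v|\le C_0\,\PP(G)^{-2}|x|\one_G,\qquad C_0:=e^{(L+L^2)T}.
\]
\end{lem}

\begin{proof}
Write $(Y,Z):=(Y^u,Z^u)(t,\eta)$ and
\[
F(r,y,z):=f(r,Y_r+y,Z_r+z,u_r)-f(r,Y_r,Z_r,u_r).
\]
Let $M_r:=\E_r\one_G$, with $dM_r=m_r\cdot dB_r$, and let $\tau:=\inf\{r:M_r=0\}\wedge t$. On $[0,\tau)$ put $\vartheta:=|m|/M$ and solve the random ODE
\[
\dot\rho_r=-\vartheta_r^2\rho_r-M_r^{-2}F(r,M_r^2\rho_r,2M_r\rho_rm_r^\top),\qquad\rho_0=\PP(G)^{-2}x.
\]
The right side vanishes at $\rho=0$. Its Lipschitz constant is at most $\vartheta^2+L+2L\vartheta$, which is locally integrable on $[0,\tau)$. So there is an adapted solution, and
\[
\tfrac12\tfrac{d}{dr}|\rho_r|^2\le(-\vartheta_r^2+L+2L\vartheta_r)|\rho_r|^2\le(L+L^2)|\rho_r|^2.
\]
Hence $|\rho|\le C_0|\rho_0|$. On $[0,\tau)$ set $X:=M^2\rho$ and $\zeta:=2M\rho m^\top$. Then $X$ is bounded, $\zeta$ is square integrable, and It\^o's formula gives
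\[
dX_r=-F(r,X_r,\zeta_r)\,dr+\zeta_r\,dB_r,\qquad X_0=x.
\]
In particular $X$ has a limit at $\tau$. On $[\tau,t]$ let $X$ equal this limit and let $\zeta=0$. If $\tau<t$, both $M$ and $X$ vanish on $[\tau,t]$. So the equation and the bound $|X|\le C_0|\rho_0|M^2$ hold on all of $[0,t]$. Thus $(Y+X,Z+\zeta)$ solves the BSDE with terminal value $\eta+X_t$. Since $M_t=\one_G$, we can take $v:=X_t$.
\end{proof}

\subsection{Comparison at intermediate times}

Define
\[
\Psi(t,\eta):=\sup_{u\in\sU}a\cdot Y^u_0(t,\eta),\qquad W_s(t,\eta):=\esssup_{u\in\sU}N_s\cdot Y^u_s(t,\eta).
\]
Then $\Psi(t,\cdot)$ is Lipschitz, $J=g\circ\Psi$ and $W_0=\Psi$. By \eqref{apriori}, $W_s(t,\eta)$ is square integrable. Concatenation of controls gives the forward dynamic programming principle \cite[Lemma 6.1]{KMZ}:
\begin{equation}\label{DPP}
\Psi(t,\eta)=\sup_{u\in\sU}\Psi(s,Y^u_s(t,\eta)),\qquad s\le t.
\end{equation}

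Since $g$ may have flat pieces, we work at a single level. Choose $x_1$ with $g(x_1)<\sup g$ and let $\gamma:=\max\{x:g(x)\le g(x_1)\}$. Then $g(x)>g(\gamma)$ if and only if $x>\gamma$. By Lemma \ref{half}, for $t>0$,
\begin{equation}\label{level}
\Psi(t,\eta)>\gamma\ \mbox{ and }\ N_t\cdot\eta\le N_t\cdot\tilde\eta\ \mbox{a.s.}\quad\Longrightarrow\quad\Psi(t,\tilde\eta)>\gamma.
\end{equation}
Call $t\in(0,T]$ {\it active} if $\Psi(t,\eta_0)<\gamma$ for some $\eta_0\in\LL^2_t$. By \eqref{DPP}, every positive time before an active time is active. We shall see in \S\ref{end} that $T$ is active.

\begin{lem}\label{transfer}
Let $t$ be active. Then $|N_t|=1$ a.s., and $\Psi(t,\cdot)$ takes the value $\gamma$. Moreover, for $0<s<t$,
\begin{equation}\label{mono}
N_t\cdot\eta\le N_t\cdot\tilde\eta\ \mbox{a.s.}\quad\Longrightarrow\quad W_s(t,\eta)\le W_s(t,\tilde\eta)\ \mbox{a.s.}
\end{equation}
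\end{lem}

\begin{proof}
Let $\Psi(t,\eta_0)<\gamma$. By Lemma \ref{steer}, we can make $\Psi(t,\cdot)$ arbitrarily large by changing its argument on any given nonnull event. By continuity, the value $\gamma$ is attained on the way, if we start below $\gamma$. If $\{N_t=0\}$ were nonnull, changing $\eta_0$ on this event would contradict \eqref{level}. This proves the first two claims. They apply to $s$ as well.

Suppose that \eqref{mono} fails for $\eta,\tilde\eta$. Then there are $u\in\sU$, $\e>0$ and a nonnull $G\in\cF_s$ such that
\begin{equation}\label{viol}
N_s\cdot Y^u_s(t,\eta)\ge W_s(t,\tilde\eta)+\e\quad\mbox{on }G.
\end{equation}
Shrinking $G$, we may assume that $\PP(G)<1$ and $\Psi(t,\tilde\eta\one_G+\eta_0\one_{G^c})<\gamma$. By a change on $G^c$ we find $\tilde\eta_1$, equal to $\tilde\eta$ on $G$, with $\Psi(t,\tilde\eta_1)=\gamma$. Put $\eta_1:=\eta\one_G+\tilde\eta_1\one_{G^c}$. Since $N_t\cdot\eta_1\le N_t\cdot\tilde\eta_1$, \eqref{level} gives
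\begin{equation}\label{below}
\Psi(t,\eta_1)\le\gamma.
\end{equation}

Let $\e':=\e\PP(G)^2/C_0$. Choose $\tilde u$ with $a\cdot Y^{\tilde u}_0(t,\tilde\eta_1)>\gamma-\e'$, and put $\tilde\chi:=Y^{\tilde u}_s(t,\tilde\eta_1)$. Lemma \ref{steer} on $[0,s]$, with $x=\e'a$, gives $v\in\LL^2_s$ such that
\[
|v|\le\e\one_G,\qquad\Psi(s,\tilde\chi+v)>\gamma.
\]
After time $s$, let $u'$ equal $u$ on $G$ and $\tilde u$ on $G^c$. Then
\[
\chi:=Y^{u'}_s(t,\eta_1)=Y^u_s(t,\eta)\one_G+\tilde\chi\one_{G^c}.
\]
On $G$ we have $\tilde\chi=Y^{\tilde u}_s(t,\tilde\eta)$, so \eqref{viol} gives
\[
N_s\cdot\chi\ge N_s\cdot\tilde\chi+\e\one_G\ge N_s\cdot(\tilde\chi+v).
\]
By \eqref{DPP}, and by \eqref{level} at time $s$, we get $\Psi(t,\eta_1)\ge\Psi(s,\chi)>\gamma$. This contradicts \eqref{below}.
\end{proof}

\subsection{The dynamics of the normal}

So far $N_t$ has been defined separately for each $t$. We now show that it solves \eqref{SDE}. Step 3 below is a controlled version of the short time representation of generators used in converse comparison theorems \cite{BCHMP}.

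\begin{prop}\label{dyn}
Let $t_0$ be active. Then $N_t=A^a_t$ a.s.\ for each $t\le t_0$, and $A^a$ is reducible a.e.\ on $[0,t_0]\times\Omega$.
\end{prop}

\begin{proof}
{\it Step 1.} Let $0\le s<t\le t_0$ and $\delta:=t-s$. We claim that
\begin{equation}\label{incr}
\E_s|N_t-N_s|^2\le C\delta,\qquad|\E_s[N_t-N_s]|\le C\delta.
\end{equation}
Choose $\eta$ with $\Psi(t,\eta)=\gamma$. If $v\in\LL^2_t$ and $N_t\cdot v\ge0$, then $W_s(t,\eta-v)\le W_s(t,\eta)$. This is \eqref{mono} when $s>0$, and follows from \eqref{level} when $s=0$. Since \eqref{stab} is uniform in $u$, we obtain
\begin{equation}\label{key}
N_s\cdot\E_sv\ge-C_1\Big(\delta|\E_sv|+\sqrt\delta\,\big(\E_s|v-\E_sv|^2\big)^{1/2}\Big)\quad\mbox{whenever }N_t\cdot v\ge0.
\end{equation}

First take $v=N_t-N_s$. Then $N_t\cdot v=\frac12|v|^2=-N_s\cdot v$. So $\E_s|v|^2\le C\sqrt\delta\,(\E_s|v|^2)^{1/2}$, which is the first bound in \eqref{incr}.

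Next take $v=\pm\Pi_{N_t}e_i$, so that $N_t\cdot v=0$. Since $|\Pi_{N_t}e_i-\Pi_{N_s}e_i|\le2|N_t-N_s|$, the conditional variance of $v$ is at most $C\delta$. Hence $|\E_s[N_s\cdot\Pi_{N_t}e_i]|\le C\delta$. The second bound now follows from the identity
\[
N_s\cdot\Pi_{N_t}e_i=-e_i\cdot(N_t-N_s)+\tfrac12(e_i\cdot N_t)|N_t-N_s|^2.
\]

{\it Step 2.} We use the usual weak compactness argument for quasimartingales. On the $k$th dyadic partition $(t_i)$ of $[0,t_0]$, let
\[
b^k_r:=\frac{\E_{t_i}[N_{t_{i+1}}-N_{t_i}]}{t_{i+1}-t_i},\qquad t_i\le r<t_{i+1}.
\]
By \eqref{incr}, a subsequence converges weakly in $L^2(dt\otimes d\PP)$ to a bounded progressive process $b$. For dyadic $s<t$ and large $k$, we have $\E_s[N_t-N_s-\int_s^tb^k_rdr]=0$. So $N_t-\int_0^tb_rdr$ is a martingale along dyadic times, and along all times by continuity in $L^2$. By martingale representation, $N$ has a modification
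\[
N_t=a+\int_0^tb_r\,dr+\int_0^t\sigma_r\,dB_r,
\]
which we use from now on.

By \eqref{incr}, $\E_s\int_s^t|\sigma_r|^2dr\le C(t-s)$. Thus $Ct-\int_0^t|\sigma_r|^2dr$ is a continuous submartingale of finite variation, and so is nondecreasing. This shows that $\sigma$ is bounded. Since $|N|=1$, It\^o's formula gives \eqref{norm} a.e., with $p=N_r$.

\smallskip
{\it Step 3.} Let $dX=\mu\,dr+\zeta\,dB$, with $X_0\in\R^n$ and $\mu,\zeta$ square integrable. Put
\[
k^X_r:=\bar f_r+L(|X_r|+|\zeta_r|)+|\mu_r|,\qquad\ell^X_r:=h(r,N_r,X_r,\zeta_r)+N_r\cdot\mu_r,
\]
and $R^X_{s,t}:=\sqrt{t-s}\,\big(\E_s[(\int_s^tk^X_rdr)^2]\big)^{1/2}$. Applying \eqref{short} to $Y^u(t,X_t)-X$, we get
\[
\Big|Y^u_s(t,X_t)-X_s-\E_s\int_s^t[f(r,X_r,\zeta_r,u_r)+\mu_r]\,dr\Big|\le CR^X_{s,t}.
\]
Take the inner product with $N_s$. Since $\E_s\sup_{[s,t]}|N_r-N_s|^2\le C(t-s)$, replacing $N_s$ by $N_r$ inside the integral costs at most $CR^X_{s,t}$. Taking the essential supremum over $u$, and using $\e$-maximizers, we obtain
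\begin{equation}\label{expand}
\Big|W_s(t,X_t)-N_s\cdot X_s-\E_s\int_s^t\ell^X_r\,dr\Big|\le CR^X_{s,t}.
\end{equation}

Let $X'$ be another such process, with $N\cdot X'=N\cdot X$ on $[0,t_0]$. For $0<s<t\le t_0$, \eqref{mono} gives $W_s(t,X'_t)=W_s(t,X_t)$. Hence
\[
\Big|\E_s\int_s^t(\ell^{X'}_r-\ell^X_r)\,dr\Big|\le C(R^X_{s,t}+R^{X'}_{s,t}).
\]
Apply this on each interval of a partition of $[s,t]$, condition on $\cF_s$, and sum. By \eqref{partition}, the sum of the errors tends to zero in $L^1$. So $\E_s\int_s^t(\ell^{X'}_r-\ell^X_r)dr=0$. A continuous martingale of finite variation is constant, and therefore
\begin{equation}\label{equal}
\ell^{X'}=\ell^X\quad\mbox{a.e.\ on }[0,t_0]\times\Omega.
\end{equation}

{\it Step 4.} For rational $y,v\in\R^n$ and $z,w\in\R^{n\times d}$, take
\[
X_r:=y+zB_r,\qquad\Delta_r:=\Pi_{N_r}(v+wB_r),\qquad X':=X+\Delta.
\]
By It\^o's formula, $d\Delta=\mu^\Delta dr+\zeta^\Delta dB$ with square integrable coefficients, and
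\[
(\Delta_r,\zeta^\Delta_r)=P_{N_r,\sigma_r}(v+wB_r,w),
\]
where $P$ is the projection \eqref{proj}. Since $N\cdot\Delta=0$, we also have $N\cdot\mu^\Delta+b\cdot\Delta+\sigma:\zeta^\Delta=0$. Thus \eqref{equal} becomes
\[
h(r,N_r,X_r+\Delta_r,z+\zeta^\Delta_r)=h(r,N_r,X_r,z)+b_r\cdot\Delta_r+\sigma_r:\zeta^\Delta_r.
\]
Outside one null set this holds for all rational $y,z,v,w$. For each $(r,\omega)$, the corresponding points $(y+zB_r,z,v+wB_r,w)$ are dense. By continuity, \eqref{red} holds a.e.\ with $(p,b,\sigma)=(N_r,b_r,\sigma_r)$. Lemma \ref{lemSDE}(ii) shows that $N$ solves \eqref{SDE}, so $N=A^a$.
\end{proof}

\subsection{End of the proof of Theorem \ref{main}}\label{end}

Write $A:=A^a$ and $\delta_0:=1/(2C_1)$. Suppose that $A$ is reducible a.e.\ on $[0,s]\times\Omega$ for some $s<T$; for $s=0$ this is no condition. We show that $t:=(s+\delta_0)\wedge T$ is active.

By \eqref{apriori}, there is $\chi\in L^2(\cF_s;\R)$ with $|Y^u_s(t,0)|\le\chi$ for all $u$. For $\lambda>0$, apply \eqref{stab} with the $\cF_s$-measurable increment $v=-\lambda A_s$. This gives
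\[
A_s\cdot Y^u_s(t,-\lambda A_s)\le\chi-\lambda/2.
\]
By \eqref{DPP}, Proposition \ref{suff} and scalar comparison,
\[
\Psi(t,-\lambda A_s)\le\hat Y_0(s,\chi-\lambda/2)\le\hat Y_0(s,\chi)-e^{-\hat LT}\lambda/2,
\]
where $\hat L$ is a Lipschitz constant of $\hat f$. For large $\lambda$ this is below $\gamma$, so $t$ is active. By Proposition \ref{dyn}, $A$ is reducible a.e.\ on $[0,t]\times\Omega$. After finitely many steps we reach $T$. This proves (iii), and also that $N_t=A_t$ a.s.\ for every $t$.

Finally, suppose that $\Phi$ is continuous in $y$, and fix $t>0$. Almost surely $A_t\in C_t$, which means that
\[
q,q'\in\Q^n,\quad A_t\cdot q'<A_t\cdot q\quad\Longrightarrow\quad\Phi(t,q')<\Phi(t,q).
\]
By continuity, $A_t\cdot y'\le A_t\cdot y$ implies $\Phi(t,y')\le\Phi(t,y)$ for all $y,y'$. So $\Phi(t,y)=g_t(A_t\cdot y)$ with $g_t$ nondecreasing. The function $g_t$ is strictly increasing on the dense set $A_t\cdot\Q^n$, hence on $\R$. This proves \eqref{form} and completes the proof. \qed

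\section{Generators Admitting Every Linear Utility}\label{s5}

The theorem of \cite{KMZ} applies to all linear $\f$ at once. We now find every generator with this property. For $n=1$ all generators have it, because the only increment allowed in \eqref{red} is zero.

\begin{thm}\label{class}
Let $n\ge2$ and let $f$ satisfy Assumption \ref{ass}(i). The following are equivalent.

(i) Every nonzero linear $\f$ has a dynamic utility satisfying the comparison principle.

(ii) At a.e.\ $(t,\omega)$, every unit vector is reducible.

(iii) For a.e.\ $(t,\omega)$ there are $\alpha,\beta^1,\dots,\beta^d\in\R^{n\times n}$ and a compact convex set $\Gamma\subset\R^n\times\R\times\R^d$ such that, for all $(y,z)$,
\begin{equation}\label{hull}
\overline{\rm co}\,f(t,y,z,U)=\alpha y+\sum_j\beta^jz_j+\Big\{c+ry+\sum_j\theta_j(z_j+\beta^jy):(c,r,\theta)\in\Gamma\Big\}.
\end{equation}
\end{thm}

The main point is that convexity of $h$ in $p$ forces $b$ and $\sigma$ to be linear in $p$, up to \eqref{gauge}.

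\begin{lem}\label{alg}
Let $n\ge2$. Let $k(p,x)$, $p,x\in\R^n$, be real valued, sublinear in $p$ and $C|p|$-Lipschitz in $x$. Suppose that for each $p\ne0$ there is $\ell(p)\in\R^n$ such that
\[
k(p,x+w)=k(p,x)+\ell(p)\cdot w\qquad\mbox{whenever }p\cdot w=0.
\]
Then there is a matrix $M$ with $\ell(p)-M^\top p\in\R p$ for all $p\ne0$.
\end{lem}

\begin{proof}
Let $k^\infty(p,x):=\limsup_{\lambda\to\infty}k(p,\lambda x)/\lambda$. It is finite, sublinear in $p$ and positively homogeneous in $x$, and it satisfies the same identity as $k$. So for $p\ne0$ it is linear in $x$ on each side of $p^\perp$:
\[
k^\infty(p,x)=\mu_\pm(p)\cdot x\quad\mbox{if }\pm p\cdot x\ge0,\qquad\mu_\pm(p)-\ell(p)\in\R p.
\]
The maps $\mu_\pm$ are positively homogeneous. Write $\mu_+(p)-\mu_-(p)=\nu(p)p$.

Let $p_1,p_2$ be linearly independent. Put $p_3:=p_1+p_2$, $Q:=\R_+p_1+\R_+p_2$ and
\[
D_\pm:=\mu_\pm(p_1)+\mu_\pm(p_2)-\mu_\pm(p_3).
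\]
By subadditivity, $D_\pm\cdot x\ge0$ whenever $\pm p_1\cdot x\ge0$ and $\pm p_2\cdot x\ge0$. Farkas' lemma gives $D_+\in Q$ and $-D_-\in Q$. Consequently,
\[
D_+-D_-=[\nu(p_1)-\nu(p_3)]p_1+[\nu(p_2)-\nu(p_3)]p_2\in Q,
\]
and so $\nu(p_1)\ge\nu(p_3)$. Every independent pair $(p_1,p_3)$ arises in this way. By symmetry, $\nu$ takes equal values on independent vectors. Hence $D_+=D_-\in Q\cap(-Q)=\{0\}$.

Thus $\mu_+$ is additive on independent pairs. For independent $p,q$,
\[
\mu_+(q)=\mu_+(q+p)+\mu_+(-p)=\mu_+(q)+\mu_+(p)+\mu_+(-p),
\]
so $\mu_+$ is odd. With $\mu_+(0):=0$ it is therefore linear, and we take $M^\top p:=\mu_+(p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{class}]
The function $h(t,\cdot,y,z)$ is the support function of the left side of \eqref{hull}. So (iii) implies (ii) as in Example \ref{eg1}. By Theorem \ref{main}, (ii) implies (i).

\smallskip
{\it Step 1: (i) implies (ii).} We use the homotopy argument for surjectivity of stochastic flows, see \cite{Kunita}. Since \eqref{SDE} has Lipschitz coefficients,
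\[
\E\sup_t|A^a_t-A^{a'}_t|^q\le C_q|a-a'|^q,\qquad q\ge2.
\]
By Kolmogorov's criterion, $A^a_t$ has a version continuous in $(t,a)$. Almost surely, for every $t$, the map $a\mapsto A^a_t$ of the sphere into itself is homotopic to the identity. It is therefore onto, because a map that omits a point is homotopic to a constant.

By Theorem \ref{main}, at a.e.\ $(t,\omega)$ the vector $A^a_t$ is reducible for all $a$ in a countable dense set. So the reducible vectors are dense in the sphere. By Lemma \ref{lemSDE}(iii), they fill it.

\smallskip
{\it Step 2: linear coefficients.} Assume (ii). Fix $(t,\omega)$ where all unit vectors are reducible, and omit it from the notation. By homogeneity, \eqref{red} holds for every $p\neq0$ with some $b(p),\sigma(p)$. Apply Lemma \ref{alg} to $k(p,x)=h(p,0,x(e'_j)^\top)$, with $\ell(p)$ the $j$th column of $\sigma(p)$. After a substitution \eqref{gauge}, we may assume that this column is $(\beta^j)^\top p$ for a fixed matrix $\beta^j$.

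Change variables from $(y,z)$ to $x=(x_0,\dots,x_d)\in\R^{n\times(1+d)}$, where $x_0:=y$ and $x_j:=z_j+\beta^jy$. Put
\[
\tilde h(p,x):=h(p,y,z)-\sum_jp\cdot\beta^jz_j.
\]
Then \eqref{red} says that
\[
\tilde h(p,x+x')=\tilde h(p,x)+b(p)\cdot x'_0\qquad\mbox{whenever }(x')^\top p=0.
\]
Lemma \ref{alg}, applied to $\tilde h(p,(x_0,0,\dots,0))$, gives a matrix $\alpha$ with $b(p)-\alpha^\top p\in\R p$. It follows that $H(p,x):=\tilde h(p,x)-p\cdot\alpha x_0$ satisfies
\[
H(p,x)=S(p,x^\top p),\qquad S(p,q):=H(p,pq^\top/|p|^2),\qquad p\ne0,\ q\in\R^{1+d}.
\]

{\it Step 3: the set $\Gamma$.} The function $S$ is continuous and positively homogeneous, and $|S(p,q)|\le C(|p|+|q|)$. If $p_1,p_2$ are independent, then for any $q_1,q_2$ there is $x$ with $x^\top p_1=q_1$ and $x^\top p_2=q_2$. Since $H(\cdot,x)$ is sublinear,
\[
S(p_1+p_2,q_1+q_2)\le S(p_1,q_1)+S(p_2,q_2).
\]
By continuity, this holds whenever $p_1$, $p_2$ and $p_1+p_2$ are nonzero. Together with the growth bound, it shows that $S$ is Lipschitz. So $S$ extends to a finite sublinear function on $\R^n\times\R^{1+d}$, which is the support function of a compact convex set $\Gamma$. In the original variables,
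\[
h(p,y,z)=\max_{(c,r,\theta)\in\Gamma}p\cdot\Big[\alpha y+\sum_j\beta^jz_j+c+ry+\sum_j\theta_j(z_j+\beta^jy)\Big].
\]
This is \eqref{hull}.
\end{proof}

In particular, when the control enters additively, the linearity assumption \eqref{linear} is necessary.

\begin{cor}
Let $n\ge2$, and let $f(t,y,z,u)=f_0(t,y,z)+c(t,u)$ satisfy Assumption \ref{ass}(i). Then every nonzero linear $\f$ has a dynamic utility satisfying the comparison principle if and only if $f_0(t,\omega,\cdot,\cdot)$ is affine for a.e.\ $(t,\omega)$.
\end{cor}

\begin{proof}
If $f_0$ is affine, then \eqref{hull} holds with $r=0$ and $\theta=0$. Conversely, assume \eqref{hull}. The diameter of its left side does not depend on $(y,z)$. The vectors $y$ and $z_j+\beta^jy$ can be chosen independently and arbitrarily large, so all points of $\Gamma$ have the same $(r,\theta)$. The right side is then a fixed compact set translated by a linear function of $(y,z)$. Comparing support functions shows that $f_0$ is affine.
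\end{proof}

\end{document}
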